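\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proofof}[1]{\par\smallskip\noindent\emph{Proof of #1.}}{\hfill$\blacksquare$\par\smallskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\jp}[1]{\langle #1\rangle}

\begin{document}

\title{An embedding theorem for contraction analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Contraction is certified either by a state-dependent metric or by a constant norm. The paper shows that state dependence can be traded for additional state variables. The setting is a smooth system with inputs in a compact set, on a compact, connected, forward invariant region. Such a system contracts a Riemannian metric if and only if it embeds in a finite-dimensional system that globally contracts the Euclidean norm, possibly at a smaller rate. It contracts a Finsler-Lyapunov function if and only if it embeds in a system that contracts the maximum norm, with an arbitrarily small loss of rate. In dimension at most three, Finsler contraction also implies contraction of the distance induced by a continuous embedding in Hilbert space. This fails in every higher dimension. Examples in dimensions two and five show that the number of added variables, and the loss of rate in the Euclidean case, can be arbitrarily large.
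\end{abstract}

\section{Introduction}

The simplest reason for two solutions of a differential equation to approach each other is that the vector field shortens the segment between them. For the Euclidean norm this is Demidovich's condition, a negative definite symmetric part of the Jacobian \cite{Pavlov}. For other norms it is a bound on a matrix measure \cite{Russo}. These conditions come with an explicit distance, and they connect stability to monotone operators and to fixed point algorithms \cite{Minty,Davydov}. Their weakness is that they depend on the choice of state variables.

Lohmiller and Slotine \cite{Lohmiller} removed this weakness by measuring infinitesimal displacements with a Riemannian metric. Forni and Sepulchre \cite{Forni} observed that the Riemannian conditions and the matrix measure conditions overlap only for constant quadratic forms, and they introduced Finsler-Lyapunov functions to cover both. In this differential framework the contracting distance is an infimum over curves, and is rarely available in closed form.

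A basic question is how much the class of contractive systems was enlarged in the process. Does a curved metric certify new behaviors, or does it certify the old behaviors described with too few variables? Without inputs the answer is known, since a change of coordinates makes a contractive system linear \cite{Lan,Yi}. But contraction is mostly used for open systems, where one certificate must serve for every input signal. We will see that a change of coordinates is then not enough.

The present paper answers the question for smooth systems with inputs in a compact set, on compact, connected, forward invariant regions. The main result is a dynamical counterpart of Nash's embedding theorem. A system contracts a Riemannian metric if and only if it is the restriction of a larger system that satisfies Demidovich's condition everywhere. The embedding is exact, finite-dimensional, and independent of time and of the input. Likewise, a system has a Finsler-Lyapunov function if and only if it is the restriction of a system that contracts the maximum norm. The larger system can be taken to be a consensus network with a leak and an arbitrarily weak nonlinearity.

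The two resulting classes are different, because a smooth embedding pulls the Euclidean norm back to a Riemannian metric. This obstruction disappears for embeddings in Hilbert space that are merely continuous. The answer then depends on the dimension $n$ of the system. For $n\le3$, every Finsler-Lyapunov function can be replaced by a contracting distance of the form $|\Phi(x)-\Phi(y)|$. For each $n\ge4$ there is a contractive system for which every nonconstant continuous $\Phi$ fails.

Embedding has a price. For a family of planar systems, the number of variables required by any constant norm is unbounded. For a family of five-dimensional systems with Riemannian rate one, the best rate of any embedding in Hilbert space tends to zero. State-dependent metrics thus describe no new behaviors in our setting, but they can be arbitrarily more economical.

Sections \ref{sec:notation} and \ref{sec:ext} contain the notation, the definitions and two running examples. The embedding theorems are proved in Sections \ref{sec:max} and \ref{sec:euclid}, and compared with earlier work in Section \ref{sec:lit}. Section \ref{sec:hilbert} establishes the threshold between dimensions three and four. Section \ref{sec:price} gives the lower bounds, and Section \ref{sec:concl} concludes.

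\section{Notation and preliminaries}
\label{sec:notation}

Smooth means $C^\infty$. We write $|\cdot|$ for Euclidean and Hilbert norms, and $|\cdot|_p$ for the $p$-norm and its induced matrix norm. The \emph{matrix measure} is $\mu_p(J):=\lim_{h\to0^+}(|I+hJ|_p-1)/h$. Thus $\mu_2(J)$ is the largest eigenvalue of $(J+J^T)/2$, and $\mu_\infty(J)=\max_i(J_{ii}+\sum_{j\ne i}|J_{ij}|)$. Each $\mu_p$ is convex, and the Riesz--Thorin inequality gives
\begin{equation}
\label{eq:RT}
\mu_p(J)\le\tfrac1p\,\mu_1(J)+\big(1-\tfrac1p\big)\mu_\infty(J).
\end{equation}
A \emph{consensus matrix} has nonnegative off-diagonal entries and zero row sums. Its measure $\mu_\infty$ is zero.

The Fourier transform is $\hat g(\xi):=\int g(v)e^{-i\xi\cdot v}dv$, and $\jp{\xi}:=(1+|\xi|^2)^{1/2}$. The letter $c$ denotes positive constants that may change from line to line.

A symmetric kernel $K(x,y)$ is \emph{positive definite} if every finite matrix $[K(x_i,x_j)]$ is positive semidefinite. A continuous positive definite kernel is the inner product of $\Phi(x)$ and $\Phi(y)$ for some continuous map $\Phi$ into a real Hilbert space. For any map $\Phi$ into a Hilbert space and any $s>0$, the kernel $\exp(-s|\Phi(x)-\Phi(y)|^2)$ is positive definite \cite{Schoenberg}. We also use Kirszbraun's theorem \cite{Kirszbraun}: a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same Lipschitz constant.

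\section{Contraction and extensions}
\label{sec:ext}

Consider the system
\begin{equation}
\label{eq:sys}
\dot x=f(x,u)
\end{equation}
on a smooth manifold $\calM$ of dimension $n$. The following assumptions hold throughout the paper. The vector field $f$ is smooth on $\calM\times\R^m$. Inputs are measurable signals with values in a nonempty compact set $\calU\subset\R^m$. The set $\calC\subset\calM$ is nonempty, compact, connected, and forward invariant for every input.

We denote by $\psi^u_t(x)$ the solution from $x$ at time $0$. For a value $u\in\R^m$, $L_u$ is the Lie derivative along $f(\cdot,u)$. On functions of two points $(x,y)$, it is the derivative along $(f(x,u),f(y,u))$.

\begin{definition}
A \emph{Finsler-Lyapunov function of rate $\lambda>0$} is a $C^1$ function $V(x,\delta x)$ on the tangent bundle of a neighborhood of $\calC$ such that, for some $c_1,c_2>0$ and $p\ge1$,
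\begin{equation}
\label{eq:FL}
c_1|\delta x|^p\le V\le c_2|\delta x|^p,\qquad
\dot V:=\frac{\partial V}{\partial x}f(x,u)+\frac{\partial V}{\partial\delta x}\frac{\partial f(x,u)}{\partial x}\delta x\le-p\lambda V
\end{equation}
for each $x\in\calC$, $\delta x\in T_x\calM$ and $u\in\calU$. It is \emph{Riemannian} if $V=\delta x^TP(x)\delta x$ in coordinates.
\end{definition}

Here $|\delta x|$ refers to any Riemannian metric, the choice being immaterial on a compact set. Condition \eqref{eq:FL} is the exponential case of \cite[Theorem 1]{Forni}, imposed for every input.

\begin{definition}
An \emph{extension} of \eqref{eq:sys} consists of a smooth embedding $\Phi$ of a neighborhood of $\calC$ into some $\R^N$, and a system $\dot z=G(z,u)$ with $G$ smooth on $\R^N\times\R^m$, such that
\begin{equation}
\label{eq:ext}
L_u\Phi(x)=G(\Phi(x),u)
\end{equation}
for each $x$ in a neighborhood of $\calC$ and each $u\in\calU$. The extension \emph{contracts $|\cdot|_p$ at rate $\gamma>0$} if $\mu_p\big(\frac{\partial G}{\partial z}(z,u)\big)\le-\gamma$ for each $z\in\R^N$ and $u\in\calU$.
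\end{definition}

By \eqref{eq:ext}, $\Phi$ maps each solution in $\calC$ to a solution of the extension with the same input. For a contracting extension, $|\Phi(x)-\Phi(y)|_p$ decays exponentially along pairs of solutions, without overshoot.

\begin{example}
\label{ex:cube}
For $n\ge2$ and $R>0$, consider
\begin{equation}
\label{eq:cube}
\dot x=-x+Ax+b,\qquad \mu_\infty(A)\le0,\quad|A|_\infty\le R,\quad|b|_\infty\le1,
\end{equation}
with input $u=(A,b)$. The cube $\calC=[-1,1]^n$ is forward invariant, and the system contracts $|\cdot|_\infty$ at rate one.

For $R\ge10$ it has no Riemannian Finsler-Lyapunov function. Indeed, \eqref{eq:FL} at $x=0$, $b=0$ would give a common quadratic Lyapunov function for the matrices $A-I$. Averaging over signed permutations of the coordinates, we could take it to be $|\delta x|^2$. But the admissible matrix whose only nonzero entries are $A_{21}=-A_{22}=R/2$ has $\mu_2(A)=R(\sqrt2-1)/4>1$.
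\end{example}

\begin{example}
\label{ex:cov}
Let $\mathcal P_k$ be the manifold of symmetric positive definite $k\times k$ matrices of determinant one, with the metric $V=\mathrm{tr}\,(X^{-1}\delta X)^2$ and its distance $d$. It is complete, simply connected and of nonpositive curvature. The group $SL_k(\R)$ acts transitively by the isometries $X\mapsto gXg^T$. Consider
\begin{equation}
\label{eq:cov}
\dot X=-X\log X+\tfrac12(uX+Xu^T),\qquad\mathrm{tr}\,u=0,\quad\mathrm{tr}\,u^Tu\le R^2 .
\end{equation}
The first term is minus the gradient of $\frac12d(I,X)^2$, whose Hessian dominates the metric. The second term generates isometries. Hence $V$ is a Riemannian Finsler-Lyapunov function of rate one.

The radial component of the second term is constant along each geodesic from $I$, and is at most $R$ at $I$. So $r=d(I,X)$ satisfies $\dot r\le-r+R$. We take for $\calC$ the closed ball $\calB_R$ of radius $R$ about $I$.
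\end{example}

The first lemma reduces the analysis to $\R^n$. Fix a complete Riemannian metric on $\calM$, the Euclidean one if $\calM=\R^n$, and let $\calO_\delta$ be the open $\delta$-neighborhood of $\calC$. Since $\calC$ is compact and connected, any two points of $\calO_\delta$ are joined in $\calO_\delta$ by a path whose length is bounded independently of the points. After multiplication by a cutoff equal to one near $\calC$, we may assume that $f$ vanishes for $x$ outside a compact set.

\begin{lemma}
\label{lem:decay}
Suppose that \eqref{eq:sys} has a Finsler-Lyapunov function of rate $\lambda$, and let $0<\lambda'<\lambda$. Then $\calC$ has an open neighborhood diffeomorphic to $\R^n$. If $\calM=\R^n$ and $0\in\calC$, there is $\delta>0$ such that the maps $e^{\lambda't}(\psi_t^u-\psi_t^u(0))$ are bounded in $C^3(\calO_\delta)$, uniformly in $t\ge0$ and in the input.
\end{lemma}

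\begin{proofof}{Lemma \ref{lem:decay}}
By \eqref{eq:FL}, $|D\psi^u_t|\le ce^{-\lambda t}$ on $\calC$. Choose $T$ such that $|D\psi_T^u|\le\frac12e^{-\lambda'T}$ on $\calC$. The second derivatives of $\psi^u_T$ are bounded uniformly in the input, so $|D\psi^u_T|\le e^{-\lambda'T}$ on some $\calO_\delta$. This set is a union of balls centered in $\calC$, hence each $\psi^u_T$ maps it into itself. By iteration, along any solution from $\calO_\delta$, the transition matrix of the variational equation from time $s$ to time $t$ is $O(e^{-\lambda'(t-s)})$. Integration along paths shows that $\psi^u_t(\calO_\delta)$ has diameter $O(e^{-\lambda't})$.

For a constant input, the nested compact sets $\psi^u_t(\calC)$ therefore shrink to a point. This point is an equilibrium with Hurwitz linearization. Its basin of attraction is open, contains $\calC$, and is diffeomorphic to $\R^n$ \cite{Wilson}.

In $\R^n$, the derivatives $D^2\psi_t^u$ and $D^3\psi_t^u$ solve the variational equation with zero initial condition and a forcing term. The forcing is a sum of products of at least two derivatives of lower order, with bounded coefficients. By induction it is $O(e^{-2\lambda't})$, and variation of constants gives the bound $O(e^{-\lambda't})$.
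\end{proofof}

In all constructions below we may thus assume that $\calM=\R^n$, that $0\in\calC$, and that $f$ has compact support in $x$.

\section{Finsler contraction and the maximum norm}
\label{sec:max}

\begin{theorem}
\label{thm:max}
Suppose that \eqref{eq:sys} has a Finsler-Lyapunov function of rate $\lambda$ on the compact, connected, forward invariant set $\calC$. For each $0<\lambda'<\lambda$ and $0<\varepsilon<\lambda'$ it has an extension
\begin{equation}
\label{eq:consensus}
\dot z=-\lambda'z+A(u)z+r(z,u),
\end{equation}
where each $A(u)$ is a consensus matrix and $|\partial r/\partial z|_\infty\le\varepsilon$ on $\R^N\times\calU$. This extension contracts $|\cdot|_\infty$ at rate $\lambda'-\varepsilon$.

Conversely, if an extension contracts $|\cdot|_\infty$ at rate $\lambda$, then \eqref{eq:sys} has a Finsler-Lyapunov function of each smaller positive rate.
\end{theorem}

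The suprema of the rates certified by the two methods are therefore equal. The new variables are weighted predictions of the state under finitely many input signals. After a short time, each prediction is close to another one on the list, and this defines the edges of the network.

\begin{proofof}{Theorem \ref{thm:max}}
\emph{(i) The predictions.} Let $\calG$ be the set of scalar components of the maps $e^{\lambda't}(\psi_t^u-\psi_t^u(0))$, over all $t\ge0$ and all inputs. It contains the coordinate functions, and it is bounded in $C^3(\calO_\delta)$ by Lemma \ref{lem:decay}.

Take $g\in\calG$ and a constant input $v\in\calU$, and set $g^s:=e^{\lambda's}g\circ\psi^v_s$ for $s\ge0$. By concatenation of inputs, $g^s$ belongs to $\calG$ up to an additive constant. A flow preserves its own vector field, so $\partial_sg^s=(L_v+\lambda')g^s$. The gradient of $\partial_s^2g^s=(L_v+\lambda')^2g^s$ involves only derivatives of $g^s$ of orders one to three. Taylor's formula gives
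\begin{equation}
\label{eq:taylor}
\Big|D\Big[(L_v+\lambda')g-\frac{g^h-g}{h}\Big]\Big|\le c_0h\quad\text{on }\calO_\delta,
\end{equation}
with $c_0$ independent of $g$, $v$ and $h>0$.

\emph{(ii) The network.} By the Arzel\`a--Ascoli theorem, $\calG$ has a finite $h^2$-net $g_1,\dots,g_N\in\calG$ in $C^1(\calO_{\delta/2})$. We include the $n$ coordinate functions as its first elements. Then $\Phi:=(g_1,\dots,g_N)$ embeds $\R^n$ as a graph.

For each $i$ and $v$, pick $j$ such that $|Dg_i^h-Dg_j|\le h^2$ on $\calO_{\delta/2}$. Define the consensus matrix $A_v$ by $(A_vz)_i:=(z_j-z_i)/h$. By \eqref{eq:taylor} and continuity, each component of $(L_u+\lambda')\Phi-A_v\Phi$ has gradient at most $(c_0+2)h$ on $\calO_{\delta/2}$, for all $u$ near $v$. Both this bound and the class of consensus matrices are preserved by convex combinations. A partition of unity in $u$ thus gives a smooth family $A(u)$ of consensus matrices such that
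\[
w(x,u):=(L_u+\lambda')\Phi(x)-A(u)\Phi(x)
\]
satisfies the same bound for every $u\in\calU$.

\emph{(iii) The remainder.} Fix a smooth cutoff $\chi$, independent of $h$, supported in $\calO_{\delta/2}$ and equal to one near $\calC$. Writing $x$ for the first $n$ entries of $z$, set
\[
r(z,u):=w(0,u)+\chi(x)\big(w(x,u)-w(0,u)\big).
\]
Then \eqref{eq:consensus} satisfies \eqref{eq:ext}. Integration along paths gives $|w(x,u)-w(0,u)|_\infty\le ch$ on $\calO_{\delta/2}$. Since $r$ depends on only $n$ entries of $z$, we get $|\partial r/\partial z|_\infty\le ch$, with $c$ independent of $h$ and $N$. It remains to take $h$ small.

\emph{(iv) The converse.} Differentiating \eqref{eq:ext} shows that $\delta z=D\Phi(x)\delta x$ solves the variational equation of the extension. The Jacobian of $G$ is bounded on $\Phi(\calC)\times\calU$. By \eqref{eq:RT}, $V:=|D\Phi(x)\delta x|_p^p$ has any prescribed rate smaller than $\lambda$ when $p$ is a large even integer.
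\end{proofof}

We record a consequence for later use. It provides a contracting distance which, unlike a geodesic distance, is always smooth off the diagonal.

\begin{lemma}
\label{lem:d0}
Suppose that $\calM=\R^n$ and that \eqref{eq:sys} has a Finsler-Lyapunov function. Let $\Phi_0$ be the graph embedding constructed above. There are an even integer $p$ and $\eta,\lambda_0>0$ such that, with
\begin{equation}
\label{eq:d0}
\|z\|^2:=|z|_p^2+\eta|z|^2,\qquad d_0(x,y):=\|\Phi_0(x)-\Phi_0(y)\|,
\end{equation}
we have $L_ud_0\le-\lambda_0d_0$ for all $u\in\calU$ and all $x\ne y$ in a neighborhood of $\calC$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:d0}}
The difference $z=\Phi_0(x)-\Phi_0(y)$ satisfies $L_uz=Jz$, where $J$ is an average of Jacobians of \eqref{eq:consensus}. These matrices are bounded and satisfy $\mu_\infty(J)\le-\lambda'+\varepsilon<0$. For large even $p$, \eqref{eq:RT} gives $L_u|z|_p^2\le-c|z|_p^2$. This absorbs $\eta L_u|z|^2=O(\eta|z|^2)$ when $\eta$ is small.
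\end{proofof}

\section{Riemannian contraction and the Euclidean norm}
\label{sec:euclid}

\begin{theorem}
\label{thm:euclid}
The system \eqref{eq:sys} has a Riemannian Finsler-Lyapunov function on the compact, connected, forward invariant set $\calC$ if and only if it has an extension such that, for some $\gamma>0$,
\begin{equation}
\label{eq:demidovich}
\frac{\partial G}{\partial z}(z,u)+\frac{\partial G}{\partial z}(z,u)^T\preceq-2\gamma I\qquad\text{for each }z\in\R^N,\ u\in\calU .
\end{equation}
In that case $G$ can be taken globally Lipschitz. If $\calM=\R^n$, the embedding $\Phi$ can be taken polynomial.
\end{theorem}

An isometric embedding does not prove the theorem. It guarantees that curves in $\Phi(\calC)$ become shorter, whereas \eqref{eq:demidovich} forces chords to become shorter. A curve can shrink while it straightens and its endpoints move apart. We need an embedding in which the length of every chord decreases, for every input.

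The construction starts from a smooth incremental Lyapunov function and shows that an increasing function of it is a squared Hilbert distance. The key fact is that positivity of a narrow kernel can be checked with its coefficients frozen, provided that its Fourier transform decays like a power. The next lemma is a form of the semiclassical G{\aa}rding inequality \cite{Zworski}. We give the classical square root argument in the form that we need.

\begin{lemma}
\label{lem:kernel}
Let $\calB\subset\R^n$ be an open ball, $\alpha>0$, and $s:=n+\alpha$. Let $k(x,y,v)$ be a real continuous function on $\calB\times\calB\times\R^n$, symmetric in $(x,y)$ and even in $v$. Let $a(x,y,\xi)$ be its Fourier transform in $v$. Suppose that, uniformly on $\calB\times\calB$:
\begin{itemize}
\item[(a)] $k=k_0+k_1$, where $k_0$ is smooth with bounded derivatives and vanishes for $|v|\ge1$, while $k_1$ is smooth for $v\ne0$ and
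\[
\partial_{x,y}^\beta\partial_v^{\beta'}k_1=O\big(|v|^{\alpha-|\beta'|}\jp{v}^{-l}\big)\quad\text{for all }\beta,\beta',l;
\]
\item[(b)] $a(x,x,\xi)\ge2c_*\jp{\xi}^{-s}$ for some $c_*>0$.
\end{itemize}
Then, on any given compact subset of $\calB$, the kernel $K(x,y):=k(x,y,(x-y)/\sigma)$ is positive definite for all sufficiently small $\sigma>0$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:kernel}}
Call a function of $(x,y,\xi)$ \emph{regular} if its derivatives of any order in $(x,y)$ and of order at most one in $\xi$ are bounded. We first check that $b:=\jp{\xi}^sa$ is regular. By (a), a dyadic partition of unity splits $k$ into a Schwartz function of $v$ and pieces supported where $|v|$ is of order $2^{-j}$, $j\ge0$. By scaling and integration by parts, the transform of the $j$th piece is $O(2^{-js}\jp{2^{-j}\xi}^{-s-1})$. The sum over $j$ is $O(\jp{\xi}^{-s})$. The same estimate applies after differentiation in $(x,y)$ and multiplication by a coordinate of $v$, which proves the claim.

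By (b), $q(x,\xi):=(b(x,x,\xi)-c_*)^{1/2}$ is regular too. The function $b-c_*-q(x,\xi)q(y,\xi)$ vanishes for $x=y$. Hence
\begin{equation}
\label{eq:split}
b(x,y,\xi)=c_*+q(x,\xi)q(y,\xi)+(x-y)\cdot w(x,y,\xi)
\end{equation}
with a regular vector $w$.

Take finitely many points $x_j$ in the given compact set and real weights $t_j$. By Fourier inversion,
\begin{equation}
\label{eq:form}
(2\pi)^n\sum_{j,l}t_jt_lK(x_j,x_l)=\int\jp{\xi}^{-s}\sum_{j,l}t_jt_l\,e^{i(x_j-x_l)\cdot\xi/\sigma}\,b(x_j,x_l,\xi)\,d\xi .
\end{equation}
Define
\[
E(\zeta):=\int\jp{\xi}^{-s}\Big|\sum_jt_je^{ix_j\cdot(\xi/\sigma+\zeta)}\Big|^2d\xi ,
\]
which is finite because $s>n$. A shift of $\xi$ and the inequality $\jp{\xi}\le\sqrt2\jp{\xi-\sigma\zeta}\jp{\sigma\zeta}$ give $E(\zeta)\le2^{s/2}\jp{\zeta}^sE(0)$ for $\sigma\le1$.

The first term of \eqref{eq:split} contributes $c_*E(0)$ to \eqref{eq:form}. The second contributes the integral of a squared modulus, which is nonnegative. Integration by parts in $\xi$ replaces the third by $\sigma r(x,y,\xi)$, where $r:=i\jp{\xi}^s\,\mathrm{div}_\xi(\jp{\xi}^{-s}w)$. All derivatives of $r$ in $(x,y)$ are bounded uniformly in $\xi$. We may multiply $r$ by $\chi(x)\chi(y)$, where $\chi$ is a fixed cutoff in $\calB$ equal to one on the compact set. Then
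\[
r(x,y,\xi)=\iint\tilde r(\zeta,\zeta',\xi)\,e^{ix\cdot\zeta-iy\cdot\zeta'}d\zeta\,d\zeta',
\]
where $\tilde r$ decays faster than any power of $(\zeta,\zeta')$, uniformly in $\xi$. By the Cauchy--Schwarz inequality, the third contribution has modulus at most
\[
\sigma\iint\sup_\xi|\tilde r(\zeta,\zeta',\xi)|\,\sqrt{E(\zeta)E(\zeta')}\,d\zeta\,d\zeta'\le c\,\sigma E(0).
\]
The constant does not depend on the points, on the weights, or on $\sigma\le1$. Thus \eqref{eq:form} is at least $(c_*-c\sigma)E(0)$.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:euclid}}
If \eqref{eq:demidovich} holds, then $V=|D\Phi(x)\delta x|^2$ is a Riemannian Finsler-Lyapunov function. The converse takes four steps.

\emph{(i) A smooth incremental Lyapunov function.} Let $V=\delta x^TP(x)\delta x$. The strict inequality for $\dot V$ is stable under $C^1$ perturbations of $P$. We may therefore assume that $P$ is smooth and positive definite on $\R^n$. Fix a compact neighborhood $\calC'$ of $\calC$ on which $\dot V\le-c|\delta x|^2$ and the conclusion of Lemma \ref{lem:d0} holds. Set
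\[
S_0(x,y):=\tfrac12\big(P(x)+P(y)\big),\qquad Q(x,y):=(x-y)^TS_0(x,y)(x-y).
\]
Then $L_uQ=\dot V(x,x-y)+O(|x-y|^3)$. So there is $\delta>0$ such that $L_uQ\le-c|x-y|^2$ for pairs in $\calC'$ with $Q\le2\delta$. Choose $\delta'>0$ such that $d_0>\delta'$ for pairs in $\calC'$ with $Q\ge\delta$.

Let $\theta_1$ be smooth and nondecreasing, equal to the identity on $[0,\delta]$ and constant on $[2\delta,\infty)$. Let $\theta_2$ be smooth, zero on $[0,\delta']$, with positive derivative on $(\delta',\infty)$. Define
\[
W:=\theta_1(Q)+\theta_2(d_0).
\]
This function is smooth, symmetric, positive off the diagonal, and equal to $Q$ near the diagonal. On $\calC'\times\calC'$ both terms have nonpositive derivative $L_u$. The derivative of the first is at most $-c|x-y|^2$ where $Q\le\delta$. The derivative of the second is negative on the compact set where $Q\ge\delta$. Therefore
\begin{equation}
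\label{eq:W}
L_uW\le-c|x-y|^2\qquad\text{for }x,y\in\calC',\ u\in\calU .
\end{equation}
Note that $W=(x-y)^TS(x,y)(x-y)$, where $S:=(W/Q)S_0$ is smooth and positive definite on $\R^n\times\R^n$, and $S(x,x)=P(x)$.

\emph{(ii) An embedding in Hilbert space.} Consider the Mat\'ern function
\[
\varphi(r):=\big(1+r+\tfrac13r^2\big)e^{-r}=1-\tfrac16r^2+\tfrac1{24}r^4+r^5\varphi_1(r),
\]
where $\varphi_1$ is entire. The Fourier transform of $\varphi(|v|)$ on $\R^n$ is $c_n\jp{\xi}^{-n-5}$, with $c_n>0$ \cite[Section 4.2]{Rasmussen}.

Take a closed cube containing $\calC'$ and an open ball $\calB$ containing the cube. We apply Lemma \ref{lem:kernel} with $\alpha=5$ to $k(x,y,v):=\varphi\big((v^TS(x,y)v)^{1/2}\big)$. Condition (a) holds because the first three terms of the expansion are polynomials in $v$: their product with a cutoff in $v$ is $k_0$. Condition (b) holds because
\[
a(x,x,\xi)=c_n\det P(x)^{-1/2}\big(1+\xi^TP(x)^{-1}\xi\big)^{-(n+5)/2}.
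\]
Hence $K:=\varphi(\sqrt W/\sigma)$ is positive definite on the cube for some $\sigma>0$. The expansion also shows that $K$ is of class $C^4$.

The associated squared distance is $\Psi:=K(x,x)+K(y,y)-2K(x,y)=2-2K$. It is a function of $W$, with
\[
\frac{d\Psi}{dW}=\frac{(1+r)e^{-r}}{3\sigma^2}>0,\qquad r=\sqrt W/\sigma .
\]
Thus $\Psi$ satisfies \eqref{eq:W}, with another constant.

\emph{(iii) Reduction to finite dimension.} Let $K_j$ be the Bernstein polynomial of $K$ on the product of two copies of the cube, of degree $j$ in each variable. It has the form
\[
K_j(x,y)=\sum_{l,l'}K(x_l,x_{l'})\,b_l(x)\,b_{l'}(y),
\]
where the $x_l$ are grid points and the $b_l$ are polynomials. The coefficient matrix is positive semidefinite, so $K_j(x,y)=\Phi_j(x)^T\Phi_j(y)$ for a polynomial map $\Phi_j$. Bernstein polynomials of a $C^3$ function converge in $C^3$ \cite{Veretennikov}. Hence
\[
E_j(x,y):=L_u\big(|\Phi_j(x)-\Phi_j(y)|^2-\Psi(x,y)\big)
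\]
tends to zero in $C^2$, uniformly in $u\in\calU$. The function $E_j$ is symmetric and vanishes on the diagonal, so its gradient vanishes there too. Taylor's formula gives $|E_j|\le o(1)|x-y|^2$.

Fix a large $j$ and a small $\varepsilon>0$, and set $\Phi(x):=(\varepsilon x,\Phi_j(x))$. This polynomial map embeds $\R^n$ as a closed submanifold of some $\R^N$, and it is bi-Lipschitz on bounded sets. We obtain
\begin{equation}
\label{eq:chord}
\big(\Phi(x)-\Phi(y)\big)^T\big(L_u\Phi(x)-L_u\Phi(y)\big)\le-c\,|\Phi(x)-\Phi(y)|^2
\end{equation}
for $x,y\in\calC'$ and $u\in\calU$. The Lipschitz constant of $L_u\Phi-L_{u'}\Phi$ on $\calC'$ is $O(|u-u'|)$. So \eqref{eq:chord} persists, with a smaller $c$, for $u$ in a bounded open neighborhood $\calU'$ of $\calU$.

\emph{(iv) Extension of the vector field.} For $h,\ell>0$, define a map $T$ on the submanifold $\Sigma:=\{(\Phi(x),\ell u):x\in\mathrm{int}\,\calC',\ u\in\calU'\}$ of $\R^{N+m}$ by
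\[
T(\Phi(x),\ell u):=\Phi(x)+hL_u\Phi(x).
\]
For fixed $u$, \eqref{eq:chord} bounds its squared Lipschitz constant by $1-2ch+O(h^2)$. Choose $h$ small and then $\ell$ large, so that $T$ has Lipschitz constant less than one on $\Sigma$, for the ambient distance. Let $\Sigma_0\subset\Sigma$ be the image of $\calC''\times\calU$, where $\calC''\subset\mathrm{int}\,\calC'$ is a compact neighborhood of $\calC$.

For small $\tau$, the nearest point projection $\pi$ onto $\Phi(\R^n)\times\R^m$ is smooth on the open $\tau$-neighborhood $\mathcal N$ of $\Sigma_0$, and maps it into $\Sigma$. Its Lipschitz constant on $\mathcal N$ tends to one as $\tau\to0$. For points at distance at most $\sqrt\tau$, this follows from $|D\pi|=1$ on $\Sigma_0$. For other pairs, it follows because $\pi$ moves points by at most $\tau$. Fix $\tau$ such that $T\circ\pi$ has Lipschitz constant $\kappa<1$ on $\mathcal N$.

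Let $T_1$ be a Kirszbraun extension of $T\circ\pi$ to $\R^{N+m}$, and let $T_2$ be a mollification of $T_1$. Both are $\kappa$-Lipschitz. Take a smooth cutoff $0\le\chi\le1$, supported in $\mathcal N$ and equal to one on $\Sigma_0$. The map $\tilde T:=\chi T_1+(1-\chi)T_2$ is smooth and agrees with $T$ on $\Sigma_0$. If the mollification is fine enough,
\[
|D\tilde T|\le\kappa+|D\chi|\,|T_1-T_2|\le\kappa'<1 .
\]
Then $G(z,u):=(\tilde T(z,\ell u)-z)/h$ is smooth and globally Lipschitz. It satisfies \eqref{eq:ext} on $\calC''$, and \eqref{eq:demidovich} with $\gamma=(1-\kappa')/h$.
\end{proofof}

\begin{remark}
For $\calM=\R^n$, the theorem gives a complete family of convex conditions for an explicit distance. Let $m_j(x)$ be the vector of monomials of degrees $1$ to $j$. A Riemannian Finsler-Lyapunov function exists if and only if, for some $j$ and some constant matrix $Z\succ0$,
\[
\big(m_j(x)-m_j(y)\big)^TZ\,\big(L_um_j(x)-L_um_j(y)\big)\le-|x-y|^2
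\]
for all $u\in\calU$ and all $x,y$ in a neighborhood of $\calC$. Necessity follows from \eqref{eq:chord}, by adding a small multiple of the identity to $Z$ and rescaling. Sufficiency follows by letting $y\to x$. The condition is linear in $Z$, and the resulting distance involves no geodesics.
\end{remark}

\section{Relation to earlier work}
\label{sec:lit}

\subsection{Changes of coordinates and converse theorems}

Lan and Mezi\'c \cite{Lan} linearize an autonomous system on the basin of a stable hyperbolic equilibrium. Yi and Manchester \cite{Yi} use a related construction to show that contractive systems have stable Koopman representations. For autonomous systems their construction needs no additional variables. For time-varying systems their observables depend on time, hence on the input signal when applied to \eqref{eq:sys}. In Theorems \ref{thm:max} and \ref{thm:euclid}, a single static map serves all inputs. Theorem \ref{thm:price} shows that additional variables are then unavoidable.

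The converse theorems of \cite{Angeli,Andrieu,Wu} produce an incremental Lyapunov function or a state-dependent metric, rather than a constant norm. Duvall and Sontag \cite{Duvall} show that a Riemannian metric contracted under all additive inputs in $\R^n$ must already be constant. They also show that this conclusion fails for bounded inputs, which is the case studied here.

\subsection{Linear differential inclusions}

Molchanov and Pyatnitskiy \cite{Molchanov} characterize stable linear inclusions by a linear embedding in an inclusion with diagonally dominant matrices. Theorem \ref{thm:max} is a nonlinear and incremental counterpart, and its proof follows the same principle of selecting finitely many functionals. Parrilo and Jadbabaie \cite{Parrilo} obtain quadratic Lyapunov functions for switched linear systems after a polynomial lifting. Those functions measure the distance to the origin. Theorem \ref{thm:hilbert} shows that the analogous statement for the distance between two solutions is false, even for the affine system \eqref{eq:cube}.

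\subsection{Embeddings of Riemannian manifolds}

Nash's theorem \cite{Nash} prescribes the lengths of curves, and the heat kernel embeddings of \cite{Berard} do so asymptotically. Theorem \ref{thm:euclid} concerns the evolution of chords of every length. The choice of kernel and bandwidth matters: the Gaussian kernel of a geodesic distance is positive definite at all bandwidths only in the flat case \cite{Feragen}. The link between monotone fields and Lipschitz extension, used in the last step of the proof, goes back to Minty \cite{Minty}. We are not aware of an earlier result that reduces Riemannian contraction with inputs to Demidovich's condition.

\section{Hilbertian distances}
\label{sec:hilbert}

By Theorem \ref{thm:euclid}, Example \ref{ex:cube} has no extension that contracts the Euclidean norm when $R\ge10$. We now drop both smoothness and finite dimension.

\begin{definition}
A \emph{Hilbertian pseudo-distance} on $\calC$ is a function $\rho(x,y)=|\Phi(x)-\Phi(y)|$, where $\Phi$ is a continuous map from $\calC$ into a real Hilbert space. It is a \emph{Hilbertian distance} if $\Phi$ is injective. The system \emph{contracts $\rho$ at rate $\gamma>0$} if
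\[
\rho(\psi^u_t(x),\psi^u_t(y))\le e^{-\gamma t}\rho(x,y)
\]
for each $x,y\in\calC$, each $t\ge0$ and each input. It \emph{does not expand} $\rho$ if this holds with $\gamma=0$.
\end{definition}

The definition covers every incremental Lyapunov function that is a positive semidefinite quadratic form in the increments of finitely many continuous observables, and every one built from a continuous positive definite kernel.

\begin{theorem}
\label{thm:hilbert}
\begin{itemize}
\item[(a)] Let $n\le3$. If \eqref{eq:sys} has a Finsler-Lyapunov function on the compact, connected, forward invariant set $\calC$, then it contracts a Hilbertian distance on $\calC$ at some positive rate.
\item[(b)] Let $n\ge4$. For all sufficiently large $R$, the only Hilbertian pseudo-distance on $[-1,1]^n$ that \eqref{eq:cube} does not expand is zero, although \eqref{eq:cube} contracts $|\cdot|_\infty$ at rate one.
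\end{itemize}
\end{theorem}

The threshold comes from convex geometry. Kalton, Koldobsky, Yaskin and Yaskina \cite{Kalton} proved that the logarithm of every norm on $\R^3$ has a nonpositive Fourier transform away from the origin, and that this fails on $\R^4$. They asked for a geometric problem that reflects this transition. Theorem \ref{thm:hilbert} provides a dynamical one. Part (a) combines a strict form of their argument with Lemma \ref{lem:kernel}. Part (b) adapts the averaging over dilations that Koldobsky \cite{Koldobsky} used to study positive definite functions of a norm.

\begin{proofof}{Theorem \ref{thm:hilbert}(a)}
\emph{(i) Setup.} Write the function $d_0$ of Lemma \ref{lem:d0} as $d_0(x,y)=H(x,y,x-y)$, where
\[
H(x,y,v):=\Big\|\int_0^1D\Phi_0(y+t(x-y))\,v\,dt\Big\| .
\]
The first $n$ rows of $D\Phi_0$ form the identity matrix. So $H$ is a norm in $v$, symmetric in $(x,y)$, and smooth for $v\ne0$. Fix an open ball $\calB\supset\calC$. For $0<\alpha<\frac12$, the function $k:=\exp(-H^\alpha)$ satisfies condition (a) of Lemma \ref{lem:kernel}, with a cutoff in $v$ as $k_0$. We show that it satisfies (b) for small $\alpha$.

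For $x\in\calB$, extend $H(x,x,\cdot)$ to the norm $F(v,v'):=\|(D\Phi_0(x)v,v')\|$ on $\R^n\times\R^{3-n}=\R^3$, using the formula \eqref{eq:d0} in the larger dimension. This norm is smooth off the origin, and $F^2-\eta|\cdot|^2$ is convex.

\emph{(ii) Sections of the unit ball.} For a unit vector $\theta\in\R^3$, let $Z_t:=\{v\in\R^3:F(v)\le1,\ \theta\cdot v=t\}$, and let $A(t)$ be its area. The function $A$ is even. By the implicit function theorem it is smooth on an interval $[-t_0,t_0]$, with $t_0$ and the bounds on its derivatives uniform in $x$ and $\theta$.

If $v_\pm\in Z_{\pm t}$, then $|v_+-v_-|\ge2|t|$, and convexity gives $F(\frac12(v_++v_-))^2\le1-\eta t^2$. Thus $\frac12(Z_t+Z_{-t})\subset\sqrt{1-\eta t^2}\,Z_0$ for small $t$. The planar Brunn--Minkowski inequality yields $A(t)\le(1-\eta t^2)A(0)$, so
\begin{equation}
\label{eq:brunn}
A''(0)\le-2\eta A(0).
\end{equation}

We use the formula of Gardner, Koldobsky and Schlumprecht \cite{Gardner}; see \cite[eq.~(14)]{Kalton} with $n=3$ and $q=2+\alpha$. For a norm $F$ on $\R^3$ that is smooth off the origin, the distribution $\widehat{F^\alpha}$ is a continuous function away from the origin, homogeneous of degree $-3-\alpha$, and
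\[
\widehat{F^\alpha}(\theta)=-c_\alpha\int_0^\infty\frac{A(t)-A(0)-\frac12A''(0)t^2}{t^{3+\alpha}}\,dt,
\qquad c_\alpha=\frac{\pi\alpha}{\cos(\pi\alpha/2)\,|\Gamma(-2-\alpha)|}.
\]
The integral over $[0,t_0]$ is bounded uniformly in $x$, $\theta$ and $\alpha$. So is the contribution of $A(t)-A(0)$ on $[t_0,\infty)$. By \eqref{eq:brunn}, the remaining term is at least $\eta A(0)t_0^{-\alpha}/\alpha$. Fix $\alpha$ so small that the whole integral is at least one for all $x$ and $\theta$. Then
\[
m(\xi):=-(2\pi)^{-3}\widehat{F^\alpha}(\xi)\ge c|\xi|^{-3-\alpha}\qquad(\xi\ne0).
\]

\emph{(iii) The Fourier lower bound.} We have $F(v)^\alpha=\int(1-\cos\xi\cdot v)\,m(\xi)\,d\xi$. Indeed, the two sides have the same Fourier transform away from the origin. They differ by a polynomial that is homogeneous of degree $\alpha$, hence zero. Subtracting $c|\xi|^{-3-\alpha}$ from $m$ leaves a nonnegative L\'evy measure. By the L\'evy--Khintchine formula and restriction to $\R^n$,
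\[
\exp(-H(x,x,v)^\alpha)=\exp(-c'|v|^\alpha)\,g_x(v),
\]
where $c'>0$ is independent of $x$, and $g_x$ is the characteristic function of a symmetric probability measure $\pi_x$ on $\R^n$.

Since $\exp(-H^\alpha)\le g_x\le1$, the functions $g_x$ are equicontinuous at zero. So the measures $\pi_x$ all give mass at least $\frac12$ to one fixed ball. The Fourier transform of $\exp(-c'|v|^\alpha)$ is a multiple of an isotropic stable density, which is bounded below by $c\jp{\xi}^{-n-\alpha}$ \cite{Blumenthal}. Its convolution with $\pi_x$ obeys a bound of the same form. This is condition (b).

\emph{(iv) Contraction.} By Lemma \ref{lem:kernel}, $e^{-w}$ is positive definite on $\calC$ for $w:=(d_0/\sigma)^\alpha$ and some $\sigma>0$. Hence $\rho:=(2-2e^{-w})^{1/2}$ is a Hilbertian distance. Let $\bar w$ be the maximum of $w$ on $\calC\times\calC$. For $x\ne y$, Lemma \ref{lem:d0} gives
\[
L_u\rho^2\le-2\alpha\lambda_0we^{-w}\le-\alpha\lambda_0e^{-\bar w}\rho^2 .
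\]
\end{proofof}

\begin{proofof}{Theorem \ref{thm:hilbert}(b)}
\emph{(i) A test function.} There is a bounded, compactly supported function $\nu$ on $\R^4$ such that
\begin{equation}
\label{eq:nu}
\int\nu=0,\qquad\int|\nu|=1,\qquad I(\nu):=\iint\log|x-y|_\infty\,\nu(x)\nu(y)\,dx\,dy>0 .
\end{equation}
To see this, expand the product of sines below into cosines and use Frullani's integral:
\[
J(\xi):=\int_0^\infty\prod_{k=1}^4\sin(t\xi_k)\frac{dt}t
=-\frac18\sum_{\epsilon_2,\epsilon_3,\epsilon_4=\pm1}\epsilon_2\epsilon_3\epsilon_4\log|\xi_1+\epsilon_2\xi_2+\epsilon_3\xi_3+\epsilon_4\xi_4| .
\]
The integral converges locally uniformly where the logarithms are finite. As $\xi\to(3,1,1,1)$, $J(\xi)\to-\infty$. Choose a small closed ball in the positive orthant on which $J$ is finite and negative. Let $\nu\ne0$ be a real even Schwartz function with $\hat\nu$ supported in this ball and its opposite. Then $\int\nu=0$.

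Up to an additive constant, $-\int_\delta^T\mathbf 1_{\{|v|_\infty\le t\}}\,dt/t$ is the function $\log|v|_\infty$ truncated at $\log\delta$ and $\log T$. The indicator has Fourier transform $\prod_k2\sin(t\xi_k)/\xi_k$. Applying Parseval's identity and letting $\delta\to0$, $T\to\infty$, we find
\[
I(\nu)=-\frac{16}{(2\pi)^4}\int|\hat\nu(\xi)|^2\frac{J(\xi)}{\xi_1\xi_2\xi_3\xi_4}\,d\xi>0 .
\]
Truncate $\nu$ to a large cube, correct its mean with a small multiple of a fixed bump, and normalize. By dominated convergence this gives \eqref{eq:nu}. Fix $\kappa>1$ with $\log\kappa<I(\nu)$.

\emph{(ii) Steering pairs of points.} Put $\tau:=\frac18\log\kappa$ and $\calC_0:=\{x:|x|_\infty\le\tau/(1+\tau)\}$. Let $\rho$ be a Hilbertian pseudo-distance that \eqref{eq:cube} does not expand. We claim that, if $R$ is large in terms of $\kappa$, then for $x,y,x',y'\in\calC_0$,
\begin{equation}
\label{eq:order}
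|x'-y'|_\infty\le|x-y|_\infty/\kappa\quad\Longrightarrow\quad\rho(x',y')\le\rho(x,y).
\end{equation}
It suffices to steer $(x,y)$ to $(x',y')$ when $x'\ne y'$. By first applying the zero input, we may assume that $|x'-y'|_\infty=\ell/\kappa$, where $\ell:=|x-y|_\infty$. Since $\rho$ is symmetric, we may also assume that $x_i-y_i=\ell$ and $x_i'-y_i'\ge0$ for some $i$.

The vector $v(t):=e^t(x(t)-y(t))$ obeys $\dot v=Av$. Its target at time $4\tau$ is $w:=e^{4\tau}(x'-y')$, and $|w|_\infty=\ell/\sqrt\kappa$. We use four stages of duration $\tau$.
\begin{enumerate}
\item With $A=0$, move $y$ to $0$ at constant velocity. The required $b$ satisfies $|b|_\infty\le1$, by the choice of $\calC_0$.
\item With $b=0$, keep $v_i=\ell$. For each $k\ne i$, apply $\dot v_k=\frac R2(\pm v_i-v_k)$ with the appropriate sign until $v_k=w_k$, and then $\dot v_k=0$. This takes time at most $\frac2R\log\big(2/(1-\kappa^{-1/2})\big)$.
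\item Pick $j$ with $|w_j|=|w|_\infty$. With $b=0$, apply $\dot v_i=\frac R2(-\mathrm{sgn}(w_j)v_j-v_i)$ until $v_i=w_i$, and then $\dot v_i=0$. The other entries are kept fixed. The speed is at least $\frac R2|w|_\infty$, also when $j=i$, so this takes time at most $2\sqrt\kappa/R$.
\item With $A=0$, move $y$ from $0$ to $y'$ at constant velocity.
\end{enumerate}
All the matrices used satisfy $\mu_\infty(A)\le0$ and $|A|_\infty\le R$. For large $R$ the second and third stages are completed within time $\tau$. This proves \eqref{eq:order}.

\emph{(iii) Averaging over scales.} Suppose that $\rho$ is not identically zero on $\calC_0$. For $s>0$, define
\[
\Psi_s:=1-e^{-s\rho^2},\qquad\omega_s(r):=\sup\{\Psi_s(x,y):x,y\in\calC_0,\ |x-y|_\infty\le r\}.
\]
The function $\omega_s$ is nondecreasing, takes values in $[0,1]$, and tends to zero at zero. By the triangle inequality along a segment, $\rho$ is positive on some arbitrarily close pairs. Hence $\omega_s(r)\to1$ as $s\to\infty$, for each $r>0$. By \eqref{eq:order},
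\begin{equation}
\label{eq:sandwich}
\omega_s(|x-y|_\infty/\kappa)\le\Psi_s(x,y)\le\omega_s(|x-y|_\infty)\qquad\text{on }\calC_0\times\calC_0 .
\end{equation}

Identify $\R^4$ with a coordinate subspace of $\R^n$. The three quantities in \eqref{eq:nu} are unchanged by dilations of the measure $\nu\,dx$, so we may assume that it is supported in $\calC_0$. For $0<\delta<1$, set
\begin{align*}
\Theta(x,y)&:=\int_\delta^1\big(\Psi_s(tx,ty)-\omega_s(t)\big)\frac{dt}t,\\
\Lambda(r)&:=\int_\delta^1\big(\omega_s(tr)-\omega_s(t)\big)\frac{dt}t=\int_1^r\big(\omega_s(t)-\omega_s(\delta t)\big)\frac{dt}t .
\end{align*}
Since $e^{-s\rho^2}$ is positive definite and $\int\nu=0$, we have $\iint\Theta(x,y)\nu(x)\nu(y)\,dx\,dy\le0$. By \eqref{eq:sandwich}, $\Theta$ lies between $\Lambda(|x-y|_\infty/\kappa)$ and $\Lambda(|x-y|_\infty)$. These two values differ by at most $\log\kappa$. Therefore
\[
\iint\Lambda(|x-y|_\infty)\,\nu(x)\nu(y)\,dx\,dy\le\log\kappa .
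\]
Now $|\Lambda(r)|\le|\log r|$, and $\Lambda(r)\to\log r$ when first $\delta\to0$ and then $s\to\infty$. Dominated convergence gives $I(\nu)\le\log\kappa$, a contradiction.

\emph{(iv) Conclusion.} Thus $\rho$ vanishes on $\calC_0\times\calC_0$. Each interior point of $\calC$ is reached from $0$ with $A=0$ and a constant $b$. The corresponding flow maps $\calC_0$ onto a neighborhood of that point, on which $\rho$ must vanish too. So $\Phi$ is locally constant in the interior of $\calC$, and constant on $\calC$ by continuity.
\end{proofof}

\section{The price of a constant norm}
\label{sec:price}

Theorems \ref{thm:max} and \ref{thm:euclid} give no bound on $N$ in terms of $n$. Theorem \ref{thm:euclid} also gives no bound on $\gamma$ in terms of $n$ and the original rate. Example \ref{ex:cov}, whose Riemannian rate is one for every $R$, shows that no such bounds hold in general.

\begin{theorem}
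\label{thm:price}
Consider \eqref{eq:cov} on the ball $\calB_R\subset\mathcal P_k$.
\begin{itemize}
\item[(a)] Let $k=2$, so that $n=2$. There is $c>0$ such that the following holds for all large $R$. If $\Phi:\calB_R\to\R^N$ is continuous and injective, and $\|\Phi(x)-\Phi(y)\|$ is not expanded for some norm on $\R^N$, then $N\ge c\sqrt R/\log R$.
\item[(b)] Let $k=3$, so that $n=5$. The supremum of the rates at which the system contracts a Hilbertian distance on $\calB_R$ tends to zero as $R\to\infty$.
\end{itemize}
\end{theorem}

In particular, for large $R$, no change of coordinates makes the planar system contract the distance of a constant norm. In the five-dimensional case, Euclidean extensions exist for every $R$ but their rates tend to zero, while Theorem \ref{thm:max} gives rates arbitrarily close to one.

\begin{proofof}{Theorem \ref{thm:price}(a)}
The manifold $\mathcal P_2$ is a hyperbolic plane of curvature $-\frac12$. On the convex ball $\calB_a$, the Hessian of $\frac12d(I,\cdot)^2$ is at most $1+a$ times the metric. So the distance between two solutions in $\calB_a$ decreases at an exponential rate between $1$ and $1+a$.

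Let $R\ge16$, $r:=\sqrt R/4$, and $\rho(x,y):=\|\Phi(x)-\Phi(y)\|$. We claim that, for $x,y,x',y'\in\calB_r$,
\begin{equation}
\label{eq:order2}
d(x,y)\ge1,\quad d(x',y')\le\tfrac18\quad\Longrightarrow\quad\rho(x',y')\le\rho(x,y).
\end{equation}
We may assume $x'\ne y'$. On a unit speed geodesic $X=e^{sY}$, the input $u=\pm RY$ gives $\dot s=-s\pm R$. We can thus steer $x$ to $I$, and $I$ to $x'$, each within $\calB_r$ and in time at most $2r/R$. Note that $\exp\big((1+3r)\,2r/R\big)\le e^{1/2}<2$.

During the first maneuver, the solution from $y$ stays in $\calB_{3r}$. It ends at a point $y_1$ with $d(I,y_1)\ge\frac12$. Now run the second maneuver backward from $(x',y')$. As long as the two solutions are at distance at most one, they lie in $\calB_{3r}$, so their distance at most doubles. They end at $(I,y_2)$ with $0<d(I,y_2)\le\frac14$. Finally, skew-symmetric inputs fix $I$ and rotate about it, by any angle in time $O(1/R)$. For large $R$, such a rotation followed by the zero input steers $(I,y_1)$ to $(I,y_2)$. This proves \eqref{eq:order2}.

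Let $\rho_0>0$ be the minimum of $\rho$ over pairs in $\calB_r$ at distance at least one. Subdividing radial geodesics and using \eqref{eq:order2}, we find that $\Phi(\calB_r)$ lies in a norm ball of radius $(8r+1)\rho_0$. By comparison of volumes, this ball contains at most $(16r+3)^N$ points at mutual distances at least $\rho_0$. But the area of $\calB_r$ grows exponentially, so $\calB_r$ contains at least $e^{cr}$ points at mutual distances at least one. Hence $N\log(16r+3)\ge cr$.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:price}(b)}
We use Kazhdan's property (T) for $SL_3(\R)$, in the form given by the Delorme--Guichardet theorem \cite[Chapters 1 and 2]{Bekka}: every continuous function conditionally of negative type on $SL_3(\R)$ is bounded. In particular, a continuous invariant pseudo-distance $\rho$ on $\mathcal P_3$ is bounded if
\begin{equation}
\label{eq:negtype}
\sum_{i,j}t_it_j\,\rho(x_i,x_j)^2\le0\qquad\text{whenever }\sum_it_i=0 .
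\end{equation}
Every Hilbertian distance satisfies \eqref{eq:negtype}.

Suppose that, along a sequence $R\to\infty$, Hilbertian distances $\rho_R$ are contracted at a fixed rate $\gamma>0$. Normalize them so that $\calB_1$ has $\rho_R$-diameter one. The zero input maps $\calB_r$ onto $\calB_{re^{-t}}$ in time $t$. Hence
\begin{equation}
\label{eq:diam}
\mathrm{diam}_{\rho_R}\calB_r\le r^\gamma\quad(r\le1),\qquad
\mathrm{diam}_{\rho_R}\calB_r\ge r^\gamma\quad(1\le r\le R).
\end{equation}

By polar decomposition, each $g\in SL_3(\R)$ is a product $e^{u_2/2}e^{u_1/2}$ with traceless $u_1,u_2$. Fix $a>0$ so small that the inputs $aRu_1$ and $aRu_2$ are admissible, and apply them in turn, each for time $1/(aR)$. The resulting diffeomorphism $T_R$ does not expand $\rho_R$. After rescaling time, the drift is multiplied by $1/(aR)$. So $T_R$ and $T_R^{-1}$ converge, uniformly on compact sets, to the isometry defined by $g$ and to its inverse.

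It follows that, for fixed $g$ and $r\le1$, the ball of radius $r/2$ about $gg^T$ lies in $T_R(\calB_r)$ for large $R$. By \eqref{eq:diam}, its $\rho_R$-diameter is then at most $r^\gamma$. Each closed ball of $\mathcal P_3$ is connected and covered by finitely many such balls. The $\rho_R$ are therefore eventually bounded on compact sets, and their oscillation at small scales is uniformly small as $R\to\infty$. A diagonal argument gives a subsequence that converges, uniformly on compact sets, to a continuous pseudo-distance $\rho$ on $\mathcal P_3$.

The limit satisfies \eqref{eq:negtype}. No element of $SL_3(\R)$ expands it, and the same holds for the inverse element, so it is invariant. By \eqref{eq:diam} it is unbounded. This contradicts property (T).
\end{proofof}

\section{Conclusions}
\label{sec:concl}

For smooth systems with inputs in a compact set, on compact, connected, forward invariant regions, the two differential notions of contraction are intrinsic descriptions of two elementary ones. Riemannian contraction describes the restrictions of systems that satisfy Demidovich's condition. Finsler contraction describes the restrictions of systems with a strictly diagonally dominant Jacobian and a negative diagonal. The second notion guarantees a contracting Hilbertian distance precisely in dimensions at most three.

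These results justify the search for constant norms on lifted state spaces, and they also delimit it. Such a search may need arbitrarily many variables. With quadratic forms it may certify an arbitrarily small fraction of the true rate, and from dimension four on it may fail altogether.

Several questions remain. The proofs give no useful upper bound on the dimension of an extension. They do not characterize restrictions of systems that contract $|\cdot|_1$, for which Kirszbraun's theorem is not available. Finally, it would be of interest to know when the horizontal contraction of \cite{Forni} is the restriction of contraction in a constant seminorm.

\end{document}
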